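# Reciprocal Symmetry in Limit Continuous Poker: A Classification of the Hand Distributions That Have It

Claude

*Autonomous unpublished manuscript*

## Abstract

Spears showed that the value of Limit Continuous Poker with uniform hands does not change when the betting limits $[L,U]$ are replaced by $[1/U,1/L]$. We determine how far this symmetry extends in the one-round game with independent hands and no ties. Leaving aside deals in which betting is worthless, it holds for all limits exactly when the bettor's probability of losing has constant density below half of its maximum. We then construct, for every $\kappa>0$, deals whose value is invariant under $[L,U]\mapsto[\kappa/U,\kappa/L]$, and we prove that our list is complete. For $\kappa\neq1$ these deals have an inverse-cube density and an atom at the weakest hand. No further examples arise if the reflected game may use a different deal and rescaled payoffs. We make no regularity assumption on the distributions.

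## 1 Introduction

Simplified poker games are useful when their solutions reveal something about betting that does not depend on the simplification. Limit Continuous Poker (LCP), solved by Spears [7], offers a striking candidate. With a pot of 1, a bettor who may bet between $1/2$ and $5$ earns exactly as much as one who may bet between $1/5$ and $2$. Spears interprets this as a duality between the price offered by the smallest bet and the pressure applied by the largest.

That calculation gives both players the same hand distribution. A duality of the game itself should survive when the distributions differ, perhaps after moving its centre away from the pot or transforming the deal. In this paper we find every case in which it does.

### 1.1 Related Work and Background

#### 1.1.1 Fixed-Bet and No-Limit Continuous Poker

Von Neumann [8] solved the game with one bet size and uniform hands. Its value is greatest, $1/18$, for a pot-sized bet. Newman [6] allowed all sizes and obtained the value $1/14$ in our units; see also Chen and Ankenman [2]. Ferguson and Ferguson [3] study the fixed-bet game beyond identically distributed hands. Karlin and Restrepo [4] treat several bet sizes in a related model. Other extensions include random reversal of the showdown [1] and finite decks [5].

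In the no-limit solution, the caller calls a bet $s$ with frequency proportional to $1/(1+s)$, which makes all bluffs equally profitable. We borrow this standard idea in Section 4.

#### 1.1.2 Limit Continuous Poker

For uniform hands and bets in $[L,U]$, Spears [7, Theorem 6.1] obtains

$$V(L,U)=\frac{1-r^3-t^3}{14-2r^3-2t^3},\qquad r=\frac{L}{1+L},\quad t=\frac1{1+U}. \tag{1}$$

Exchanging $r$ and $t$ gives $V(L,U)=V(1/U,1/L)$. This is the closest earlier result. We know of no previous converse, and of no previous example with a centre other than the pot.

### 1.2 Our Contributions

All results concern one betting round with independent hands and no ties.

- **New Symmetric Games:** For each $\kappa>0$ we construct deals that are symmetric about the bet $\sqrt\kappa$. Their values are expressed by areas between a conic and its tangents, and (1) comes from the parabola (Theorem 5.1).
- **Classification:** Apart from deals in which betting is worthless, these are the only deals symmetric for all limits. In particular, if the bettor's losing probability has no atom, the centre can only be the pot (Theorem 6.1).
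- **No Other Dual Deals:** If reflecting the limits turns the bettor's gain for one deal into a constant multiple of the gain for another, then each deal was already symmetric (Theorem 6.1).

### 1.3 Outline

Sections 2 and 3 define the game. Section 4 reduces its value to a one-variable minimization. Section 5 constructs the symmetric deals, Section 6 states the classification, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries and Conventions

### 2.1 Game-Theoretic Concepts

The games are two-player and zero-sum, and players may randomize. We exhibit a Nash equilibrium, so each game has a value. The bettor's *gain* is this value minus the payoff from always checking. The subtracted term does not depend on the limits, so the gain and the value have the same symmetries.

### 2.2 Conventions

**Pot.** Each player antes $1/2$, and bets are measured in pots.

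**Hands.** The caller's hand $Y$ is uniform on $[0,1]$. The bettor's hand $X$ is independent of $Y$ and has any distribution on $[0,1]$. Every independent pair without ties reduces to this form: replace $Y$ by its randomized quantile and $X$ by its probability of winning.

**Notation.** We write $z_+=\max(z,0)$.

## 3 Limit Continuous Poker with a General Deal

**Definition 3.1.** A *menu* is a nonempty compact set $S\subset(0,\infty)$. After seeing $X$, the bettor checks or bets some $s\in S$. After seeing $Y$ and the bet, the caller calls or folds. The higher hand wins $1/2$ after a check and $1/2+s$ after a call. The bettor wins $1/2$ after a fold.

Let $Z=1-X$ be the bettor's probability of losing a showdown. The *deal* is the law $\mu$ of $Z$. We write $\Gamma(S)$ for the gain and $\Gamma(L,U)$ for $\Gamma([L,U])$.

Let $m=\operatorname{ess\,sup}Z$, which corresponds to the bettor's weakest hand. A deal is *trivial* if $\mathbb P(Z<m/2)=0$. Define two convex Lipschitz functions,

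$$B(a)=\mathbb E(Z-ma)_+,\qquad K(w)=\mathbb E(mw-2Z)_+ .$$

The first will account for bluffs and the second for value bets. For $m>0$ we have $K(w)=\int(w-z)_+\,\nu(dz)$, where $\nu$ is $m$ times the law of $2Z/m$. In this case $B$ is positive on $[0,1)$ and zero on $[1,\infty)$. The deal is nontrivial exactly when $K(1)>0$.

## 4 Solving for Nash Equilibrium

**Theorem 4.1.** For every deal and every menu, the game has a Nash equilibrium and

$$\Gamma(S)=\min_{0\le a\le1}\Phi_S(a),\qquad \Phi_S(a)=B(a)+\mathbb E\max_{s\in S\cup\{0\}}s\Big(\frac{ma}{1+s}-2Z\Big).$$

The proof is in Appendix A. The function $\Phi_S$ is convex, and it is nondecreasing for $a\ge1$. For a trivial deal, taking $a=1$ gives $\Gamma\equiv0$. From now on $m>0$.

Represent a bet $s$ by $\sigma=1/(1+s)$. Removing the points that represent $S$ from $(0,1)$ leaves open intervals, which we call the *gaps* of $S$. For $0\le u<v\le1$, put

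$$\Lambda_a(u,v)=\int_u^v\frac{K(a\sigma^2)}{\sigma^2}\,d\sigma-\Big(\frac1u-\frac1v\Big)K(auv),$$

omitting the last term when $u=0$.

**Lemma 4.2.** We have

$$\Phi_S(a)=B(a)+\Lambda_a(0,1)-\sum_{\text{gaps }(u,v)}\Lambda_a(u,v). \tag{2}$$

For $a>0$ we also have

$$\Lambda_a(u,v)=a\int k_{u,v}\big(\sqrt{z/a}\big)\,\nu(dz),\qquad k_{u,v}(y)=\min\Big\{\frac{(y-u)^2}{u},\frac{(v-y)^2}{v}\Big\}\mathbf 1_{[u,v]}(y), \tag{3}$$

where the first entry of the minimum is omitted when $u=0$.

**Proof.** By linearity, it suffices to check (3) for $K(w)=(w-ay^2)_+$. Direct integration gives $a(y-u)^2/u$ for $u\le y\le\sqrt{uv}$, then $a(v-y)^2/v$ for $\sqrt{uv}\le y\le v$, and zero elsewhere.

For a hand with $2Z=may^2$,

$$s\Big(\frac{ma}{1+s}-2Z\Big)=ma\Big[(1-y)^2-\frac{(y-\sigma)^2}{\sigma}\Big].$$

If $y\ge1$, the maximum over available $\sigma$ is zero. If $y<1$, the best choice is $y$ itself when available, and otherwise an endpoint of the gap at $y$. Since $k_{0,1}(y)=(1-y)^2$, taking expectations gives (2). The case $a=0$ is immediate. ∎

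For $S=[L,U]$, put $t=1/(1+U)$ and $\tau=1/(1+L)$. Then (2) becomes

$$\Phi(a;t,\tau)=B(a)+\Big(\frac1\tau-1\Big)K(a\tau)+\int_t^\tau\frac{K(a\sigma^2)}{\sigma^2}\,d\sigma. \tag{4}$$

We use (4) also for $t=0$ and for $\tau=1$.

**Definition 4.3.** Let $F(z)=\mathbb P(Z<z)$. A deal is *bluff-rich* if

$$\mathbb P(Z=m)\ \ge\ \sup_{0<\tau\le1}\Big[(1-\tau)F(m\tau/2)+\int_0^\tau F(m\sigma^2/2)\,d\sigma\Big].$$

Taking the left derivative of (4) shows that this holds exactly when $a=1$ minimizes $\Phi(\cdot\,;0,\tau)$ for every $\tau$. Raising $t$ subtracts a nondecreasing function of $a$, so $a=1$ is then a minimizer for all limits. In poker terms, the weakest hand is frequent enough to supply every bluff.

A nontrivial bluff-rich deal has an atom at $m$. The simpler condition $\mathbb P(Z=m)\ge\mathbb P(Z<m/2)$ implies that the deal is bluff-rich. It also makes $a=1$ a minimizer for every menu, since the left derivative of $\Phi_S$ at 1 is at most $m[\mathbb P(Z<m/2)-\mathbb P(Z=m)]$.

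## 5 Game Value

### 5.1 Conic Deals

Fix $\kappa>0$ and put $\beta=\kappa-1$. A deal is *$\kappa$-conic* if the restriction of $\mu$ to $[0,m/2)$ has a density that is a positive multiple of

$$\Big(1+\frac{2\beta z}{m}\Big)^{-3}.$$

Equivalently, for some $c>0$,

$$K(w)=\frac{cw^2}{1+\beta w}\qquad(0\le w\le1).$$

A 1-conic deal has constant density on $[0,m/2)$ and is unrestricted elsewhere. Define

$$\delta(u,v)=\frac{v-u}{1+\beta uv},\qquad \omega(x)=\int_0^x\frac{y^2\,dy}{1+\beta y^2}.$$

**Theorem 5.1.** Let the deal be $\kappa$-conic.

1. If $\kappa=1$, then for every menu
$$\Gamma(S)=\min_{0\le a\le1}\Big[B(a)+\frac{ca^2}{3}(1-G)\Big],\qquad G=\sum_{\text{gaps}}(v-u)^3 .$$
2. If $a=1$ minimizes $\Phi_S$, then
$$\Gamma(S)=c\Big[\omega(1)-\sum_{\text{gaps}}\omega\big(\delta(u,v)\big)\Big].$$

Consequently, if $\kappa=1$ or the deal is bluff-rich, then $\Gamma(L,U)=\Gamma(\kappa/U,\kappa/L)$ for all $0<L\le U<\infty$.

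**Proof.** For $\kappa=1$ and $a\le1$,

$$\Lambda_a(u,v)=ca^2\Big[\frac{v^3-u^3}{3}-(v-u)uv\Big]=\frac{ca^2(v-u)^3}{3}.$$

This proves part 1, and part 2 when $\beta=0$.

Let $\Theta(x)=\int_0^x(1+\beta y^2)^{-1}dy$, so that $\beta\omega(x)=x-\Theta(x)$. The addition law for $\arctan$ or $\operatorname{artanh}$ gives $\Theta(\delta)=\Theta(v)-\Theta(u)$, where $\delta=\delta(u,v)$. Therefore

$$\frac\beta c\Lambda_1(u,v)=\beta\big[\omega(v)-\omega(u)-uv\delta\big]=v-u-\beta uv\delta-\Theta(\delta)=\delta-\Theta(\delta)=\beta\omega(\delta).$$

Together with (2), this proves part 2 for $\beta\ne0$.

The reflection $s\mapsto\kappa/s$ acts on $\sigma$ by

$$\varphi(\sigma)=\frac{1-\sigma}{1+\beta\sigma}=\delta(\sigma,1).$$

Thus $\Theta(\varphi(\sigma))=\Theta(1)-\Theta(\sigma)$, and the reflection preserves the quantity $\delta$ of every gap. ∎

### 5.2 Interpreting the Formula

Put $\Delta=\sqrt{|\beta|}\,(\Theta(v)-\Theta(u))$. Up to a constant factor, a gap costs $\tan\Delta-\Delta$ when $\kappa>1$, $(v-u)^3$ when $\kappa=1$, and $\Delta-\tanh\Delta$ when $\kappa<1$. These are the classical areas between two tangents and an arc of a circle, a parabola and a hyperbola. Reflecting the menu only reverses the order of these pieces.

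**Example 5.2 (centre $\sqrt2$).** Let $Z=1$ with probability $1/2$, and let $\mu$ have density $\frac83(1+2z)^{-3}$ on $[0,1/2)$. Then $\kappa=2$, $c=2/3$ and $\omega(x)=x-\arctan x$, so

$$\Gamma(L,U)=\frac23\Big[1-\frac\pi4-\omega\Big(\frac1{1+U}\Big)-\omega\Big(\frac{L}{2+L}\Big)\Big].$$

The substitution $(L,U)\mapsto(2/U,2/L)$ exchanges the last two terms. For instance, $\Gamma(1,1)=\Gamma(2,2)=1/9$.

**Example 5.3 (uniform hands).** Here $B(a)=(1-a)^2/2$ and $c=1/4$, and checking has payoff zero. Part 1 gives the value $(1-G)/(14-2G)$ for every menu. An interval has two gaps, of lengths $r$ and $t$, and we recover (1).

## 6 Classification of Symmetric Deals

**Theorem 6.1.** Let $\mu$ be a nontrivial deal and let $\kappa>0$. The following are equivalent.

**(a)** $\Gamma_\mu(L,U)=\Gamma_\mu(\kappa/U,\kappa/L)$ for all $0<L\le U<\infty$.

**(b)** There are a deal $\mu^*$ and a constant $\theta>0$ such that $\Gamma_\mu(L,U)=\theta\,\Gamma_{\mu^*}(\kappa/U,\kappa/L)$ for all $0<L\le U<\infty$.

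**(c)** The deal $\mu$ is $\kappa$-conic, and either $\kappa=1$ or $\mu$ is bluff-rich.

Any deal $\mu^*$ in (b) also satisfies (c).

Theorem 5.1 gives (c) ⇒ (a), and (a) ⇒ (b) is immediate. Appendix B proves the rest. The difficulty is that the minimizer $a$ moves with the limits and need not be the same in the two games. When it does not move, the identity is linear in $K$ and a maximum principle applies. When it moves, the identity forces part of the deal to have a smooth density. A second-order expansion then gives $\kappa=1$, and a continuation argument extends constant density to the whole value-betting range.

**Corollary 6.2.** Let the deal be nontrivial.

1. If $\mathbb P(Z=m)=0$, then (a) can hold only for $\kappa=1$.
2. If $Z$ is discrete, then (a) fails for every $\kappa$.
3. If (a) holds for $\kappa=1$, then the gain from an arbitrary menu depends on that menu only through the sum of the cubes of its gap lengths.

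**Proof.** Parts 1 and 2 follow from (c). Part 3 follows from (c) and Theorem 5.1. ∎

**Remark 6.3 (fixed bets do not suffice).** Let $Z=1$ with probability $1/2$, and otherwise let $Z$ have density proportional to $(1-2z)(1+4z)$ on $[0,1/2)$. This deal is bluff-rich and has $K(w)=cw^2(1+w(1-w)/3)$ on $[0,1]$. With $\sigma=1/(1+s)$,

$$\Gamma(s,s)=c\,\sigma(1-\sigma)\big(1+\sigma(1-\sigma)/3\big).$$

So $\Gamma(s,s)=\Gamma(1/s,1/s)$ for every $s$, although the deal is not 1-conic. The theorem needs limits with $L<U$.

## 7 Conclusion

### 7.1 Summary of Key Results

For nontrivial deals, symmetry about the pot is equivalent to constant density on $[0,m/2)$. Symmetry about any other bet requires an inverse-cube density there and a sufficiently heavy weakest hand. Allowing a second deal adds no examples.

### 7.2 Strategic Insights

The trade between small and large bets in (1) depends on the shape of the bettor's strong hands. For example, if the bettor receives the better of two uniform hands, then $Z$ has density $2(1-z)$. By Theorem 6.1, no choice of centre and no second deal restores the symmetry for all limits.

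### 7.3 Limitations and Future Directions

We have not treated raises, ties or correlated hands, and we assume exact symmetry for all limits. It would be interesting to know whether approximate symmetry forces a deal to be nearly conic, and which reflections other than $s\mapsto\kappa/s$ can occur.

## Appendix A: Proof of Nash Equilibrium

If $m=0$, the bettor always wins and the caller folds, so Theorem 4.1 holds. Otherwise choose $a\in[0,1]$ minimizing $\Phi_S$ on $[0,\infty)$. The caller calls a bet $s$ exactly when $1-Y\le q(s):=ma/(1+s)$.

**The bettor's best responses.** Relative to checking, a hand $z$ gains $z-ma$ from betting $s$ if $z\ge q(s)$, and $s(q(s)-2z)$ if $z<q(s)$. Hence the best gain for this hand is

$$(z-ma)_++\max_{s\in S\cup\{0\}}s(q(s)-2z). \tag{5}$$

The second term vanishes when $z\ge ma$. The mean of (5) is $\Phi_S(a)$.

**The bettor's strategy.** Let $s_-(z)$ and $s_+(z)$ be the smallest and largest maximizers in (5), and let $r(s)=s/(1+s)$. The one-sided optimality conditions for $a$ read

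$$\mathbb E\,r(s_-(Z))\le\mathbb P(Z\ge ma),\qquad \mathbb P(Z>ma)\le\mathbb E\,r(s_+(Z)).$$

If $a=0$, the first holds because $s_-=0$. We can therefore randomize between $s_-$ and $s_+$ so that $\mathbb E\,r(s)$ lies between $\mathbb P(Z>ma)$ and $\mathbb P(Z\ge ma)$. If $a=0$, we choose it equal to $\mathbb P(Z>0)$.

Call the positive bets so obtained *value bets*, and let $\rho$ be the measure recording the frequency of their sizes. They are made with hands $z\le q(s)/2$. The bettor also bluffs with all hands $z>ma$, and with enough of the hands $z=ma$ to make the total bluffing probability $\int r\,d\rho$. Bluff sizes are drawn independently of the hand, with frequency measure $r(s)\rho(ds)$. All remaining hands check. Every hand then attains (5).

**The caller's best responses.** At size $s$ there are $r(s)$ bluffs per value bet. If $1-Y<q(s)$, the caller beats every bluff, so the advantage of calling over folding, per value bet, is at least $(1+s)r(s)-s=0$. If $1-Y>q(s)$, the caller loses to every value bet, so this advantage is at most zero. Both strategies are best responses. ∎

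## Appendix B: Proof of the Classification

### B.1 Setup

Assume (b). Stars denote objects belonging to $\mu^*$, with $K^*$, $B^*$ and $\nu^*$ multiplied by $\theta$. Let $W(t,\tau)=\min_a\Phi(a;t,\tau)$. By continuity,

$$W(t,\tau)=W^*(\varphi(\tau),\varphi(t))\qquad(0\le t\le\tau\le1,\ t<1,\ \tau>0). \tag{6}$$

This hypothesis is symmetric in the two deals. We use three elementary facts about convex minimization.

**(M1)** Consider a jointly continuous family of convex functions, indexed by an interval, with minimizers in $[0,1]$. The sets of minimizers are intervals and vary upper semicontinuously. Hence their graph is connected, and a unique minimizer varies continuously.

**(M2)** After a strictly increasing function is added, every new minimizer is at most every old minimizer.

**(M3)** Suppose $\psi$ is convex and $\psi(a)\ge\psi(a_0)+\gamma(a-a_0)^2$ near $a_0$, with $\gamma>0$. Suppose $\psi-h_t$ is convex and $h_t$ has Lipschitz constant $\varepsilon_t\to0$ on a fixed neighbourhood of $a_0$. Then the minimizers of $\psi-h_t$ are $a_0+O(\varepsilon_t)$, and its minimum is $\psi(a_0)-h_t(a_0)+O(\varepsilon_t^2)$.

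**Lemma B.1.** The deal $\mu^*$ is nontrivial. As $w\to0$, we have $K(w)\sim cw^2$ with $c=\kappa K^*(1)>0$, and likewise $K^*(w)\sim\kappa K(1)w^2$.

**Proof.** Let $a_\tau\in[0,1]$ minimize $\Phi(\cdot\,;\tau,\tau)$. Then

$$B(a_\tau)+(1/\tau-1)K(a_\tau\tau)=W(\tau,\tau)\le(1/\tau-1)K(\tau). \tag{7}$$

As $\tau\to1$, this forces $a_\tau\to1$ and $W(\tau,\tau)/(1-\tau)\to K(1)>0$. So $\mu^*$ is nontrivial, and the same limit statement holds with stars.

Since $1-\varphi(\tau)\sim\kappa\tau$ as $\tau\to0$, (6) gives $W(\tau,\tau)/\tau\to c$. In particular $B(a_\tau)\to0$, so again $a_\tau\to1$. Now (7) gives

$$\limsup_{\tau\to0} K(a_\tau\tau)/\tau^2\le c\le\liminf_{\tau\to0} K(\tau)/\tau^2.$$

Monotonicity of $K$ yields $K(w)/w^2\to c$. Exchanging the deals gives the last claim. ∎

It follows that $K$ and $K^*$ have positive one-sided derivatives on $(0,\infty)$, and that these are $O(w)$. The measures $\nu$ and $\nu^*$ charge every interval $(0,\varepsilon)$. All minimizers of the functions in (6) lie in $(0,1]$, because $B'(0+)<0$ and $B$ vanishes beyond 1, and likewise for $B^*$.

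We also need a formula for curvature. If $J(a)=\int_u^vK(a\sigma^2)\sigma^{-2}d\sigma$, then

$$J'(a)=\int_u^vK'(a\sigma^2)\,d\sigma=\int\big(v-\max\{u,\sqrt{z/a}\}\big)_+\,\nu(dz).$$

Thus $J'$ is locally Lipschitz on $(0,\infty)$, and for almost every $a$,

$$J''(a)=\frac1{2a^{3/2}}\int_{(au^2,\,av^2)}\sqrt z\,\nu(dz). \tag{8}$$

### B.2 Introducing a Large Maximum Bet

For $0<\tau\le1$, put

$$\psi_\tau(a)=\Phi(a;0,\tau),\qquad \chi_\tau(b)=\Phi^*(b;\varphi(\tau),1).$$

For small $t>0$, put

$$x=1-\varphi(t)=\frac{\kappa t}{1+\beta t},\qquad P(a,t)=\Lambda_a(0,t),\qquad Q(b,x)=\Lambda^*_b(1-x,1).$$

The two sides of (6) are the minima of the convex functions $\psi_\tau-P(\cdot,t)$ and $\chi_\tau-Q(\cdot,x)$. Let $D(\tau,t)=W(0,\tau)-W(t,\tau)$, which is positive. If $b$ minimizes $\chi_\tau$ and $b'$ minimizes $\chi_\tau-Q(\cdot,x)$, then

$$Q(b,x)\le D(\tau,t)\le Q(b',x),\qquad D(\tau,t)\le P(1,t). \tag{9}$$

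By (8), $\psi_\tau$ is locally strongly convex on $(0,\infty)$. It therefore has a unique minimizer $a(\tau)$, continuous in $\tau$. Since $\partial_aP=O(t^3)$, (M3) gives, for each fixed $\tau$,

$$D(\tau,t)=\frac{c\,a(\tau)^2t^3}{3}\,n\big(\sqrt{a(\tau)}\,t\big)+O(t^6),\qquad n(u):=\frac{3P(1,u)}{cu^3}. \tag{10}$$

Here $n(u)\to1$ as $u\to0$. For almost every $b$ we also have

$$\partial_bQ(b,x)=\int_{1-x}^1\big[(K^*)'(b\sigma^2)-(K^*)'(b(1-x))\big]\,d\sigma. \tag{11}$$

Let $a_1$ and $b_1$ be the unique minimizers of $\Phi(\cdot\,;0,1)$ and $\Phi^*(\cdot\,;0,1)$.

**Lemma B.2.**

1. The function $\chi_\tau$ has a unique minimizer $b(\tau)$. It is continuous and nonincreasing in $\tau$, with $b(0+)=1$ and $b(1)=b_1$.
2. The support of $\nu^*$ contains $[b_1,1]$.
3. There is a continuous function $\alpha$ on $[b_1,1]$ with $a(\tau)=\alpha(b(\tau))$, $\alpha(1)=1$ and $\alpha(b_1)=a_1$.
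4. We have $a_1=1$ if and only if $b_1=1$. In that case both deals are bluff-rich.

**Proof.** By (9) and (3), $\nu^*$ charges $[b'(1-x)^2,b']$. Letting $t\to0$ shows that the set of minimizers of $\chi_\tau$ meets $\operatorname{supp}\nu^*$, for every $\tau$.

Suppose this set is an interval $[b_-,b_+]$ with $b_-<b_+$. Then $\tau<1$, and (8) shows that $\nu^*$ vanishes on $(b_-\varphi(\tau)^2,b_+)$. Take $\tau'$ slightly larger than $\tau$. By (M1) and (M2), all minimizers of $\chi_{\tau'}$ lie in $(b_-\varphi(\tau)^2,b_-]$. They miss the support, a contradiction.

So the minimizer is unique and lies in the support. It is continuous and nonincreasing by (M1) and (M2). Since $W(0,\tau)\le\psi_\tau(1)\to0$ as $\tau\to0$, both $a(\tau)$ and $b(\tau)$ tend to 1. Set $a(0)=b(0)=1$. This proves parts 1 and 2.

Suppose $b(\tau)=b$ for all $\tau\in[\tau_1,\tau_2]$, where $0<\tau_1<\tau_2$. For $\tau$ in the interior, both $\chi_\tau-\chi_{\tau_1}$ and $\chi_{\tau_2}-\chi_\tau$ have positive derivative at $b$. Hence $\chi_\tau$ has a strictly negative left derivative and a strictly positive right derivative there. By (11), $Q(\cdot,x)$ has Lipschitz constant $O(x)$, so $b$ also minimizes $\chi_\tau-Q(\cdot,x)$ for small $x$.

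Thus $D(\tau,t)=Q(b,x)$ for small $t$, and (10) shows that $a(\tau)$ is constant on the interval. So the continuous function $a$ is constant on each fibre of the continuous function $b$ on $[0,1]$. This proves part 3.

If $b_1=1$, part 3 gives $a(\tau)\equiv1$. Then $a_1=1$ and $\mu$ is bluff-rich. Exchanging the deals proves part 4. ∎

### B.3 The Case $b_1=1$

**Lemma B.3.** If $b_1=1$, both deals are $\kappa$-conic.

**Proof.** Both deals are bluff-rich, so we may take $a=1$ in (4) for all limits. Put

$$R(s)=sK\Big(\frac1{1+s}\Big),\qquad A_+(s)=s^2+2s,\qquad A_-(s)=\frac{\kappa}{A_+(\kappa/s)}=\frac{s^2}{\kappa+2s}.$$

Then

$$\Gamma(L,U)=R(L)+\int_L^U\frac{R(A_+(s))}{A_+(s)}\,ds,$$

and the same holds with stars. Taking $L=U$ in (b) gives $R(s)=R^*(\kappa/s)$. The right side of (b) is continuously differentiable in $L$. Hence $R$ is continuously differentiable, and

$$R'(s)=\frac{R(A_+(s))}{A_+(s)}-\frac{R(A_-(s))}{\kappa+2s}.$$

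Write $R=R_0h$ with $R_0(s)=s/((1+s)(\kappa+s))$. Substituting $R_0$ into the two terms on the right gives

$$d_+=\frac1{(1+s)^2(s^2+2s+\kappa)},\qquad d_-=\frac{s^2}{(\kappa+s)^2(s^2+2s+\kappa)}.$$

Direct calculation shows that

$$d_+-d_-=R_0',\qquad (1+s)d_++(1+\kappa/s)d_-=R_0/s. \tag{12}$$

By the first identity,

$$R_0(s)h'(s)=d_+\big[h(A_+(s))-h(s)\big]+d_-\big[h(s)-h(A_-(s))\big].$$

The function $h(s)=(1+s)(\kappa+s)K(1/(1+s))$ is Lipschitz near zero, and so is $h^*=R^*/R_0$. Since $R_0(\kappa/s)=R_0(s)$, we have $h(s)=h^*(\kappa/s)$. Therefore $|sh'(s)|$ tends to zero at both $0$ and $\infty$, and it attains a maximum $M$.

Suppose $M>0$. At a maximizing $s$, the inequality $\log(1+y)<y$ and (12) give

$$\frac{MR_0}{s}\le M\big[d_+\log(2+s)+d_-\log(2+\kappa/s)\big]<\frac{MR_0}{s},$$

which is impossible. So $h$ and $h^*$ are constant, and both deals are $\kappa$-conic. ∎

### B.4 The Case $b_1<1$: The Centre Is the Pot

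For the rest of the proof, let $I=(b_1,1)$ be nonempty. By Lemma B.2, $a_1<1$, so $\alpha$ is not constant on $I$.

**Lemma B.4.** On $I$, the measure $\nu^*$ has density $2f$, where $f(b)=c\,\alpha(b)^2/(\kappa^3b^2)$.

**Proof.** By (9), $Q(b,x)=O(x^3)$, uniformly for $b$ in compact subsets of $I$. The kernel $k_{1-x,1}$ is at least $x^2/9$ on the middle third of $[1-x,1]$. So (3) gives

$$\nu^*\big([b(1-2x/3)^2,\ b(1-x/3)^2]\big)=O(x),$$

with the same uniformity. Hence $\nu^*$ has a locally bounded density $2f$ on $I$. For small $x$, (3) now reads

$$Q(b,x)=\frac{b^2x^3}{3}\,\mathbb E\,f\big(b(1-\xi_x)^2\big), \tag{13}$$

where $1-\xi_x$ has density $12y\,k_{1-x,1}(y)/x^3$ on $[1-x,1]$. This is a probability density, as the case $K^*(w)=w^2$ shows.

Let $b=b(\tau)\in I$. By (8) and Lemma B.2(2), $\chi_\tau$ is strongly convex near $b$. By (11), $\partial_bQ=O(x^2)$ there. So (M3) gives $D(\tau,t)=Q(b,x)+O(x^4)$. Comparing (10) with (13) proves the formula at every Lebesgue point of $f$. ∎

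**Lemma B.5.** We have $\kappa=1$, $f\equiv c$ on $I$, and $a(\tau)=b(\tau)$ for all $\tau$.

**Proof.** For $v^2\in I$, write $\alpha=\alpha(v^2)$ and $g(v)=v/\sqrt\alpha$. Then $g$ is continuous and positive, and $f(v^2)=c\kappa^{-3}g(v)^{-4}$.

Since $f$ is continuous, (11) improves to $\partial_bQ=o(x^2)$ locally uniformly in $I$. Indeed, a constant density contributes $O(x^3)$, and the remainder is bounded by a multiple of $x^2$ times the oscillation of $f$ on $[b(1-x)^2,b]$. By (M3), (10) and (13), for each fixed $v$,

$$n(\sqrt\alpha\,t)=(1+\beta t)^{-3}\,\mathbb E\left[\Big(\frac{g(v)}{g(v(1-\xi_x))}\Big)^4\right]+o(t). \tag{14}$$

If $f$ is smooth, then $\partial_bQ=O(x^3)$, and the error in (14) is $O(t^3)$.

We need two moments of $\xi_x$. Evaluating (13) at $b=1$ for the test functions $K^*(w)=w^{5/2}$ and $K^*(w)=w^3$ gives

$$\tfrac58x^3\,\mathbb E(1-\xi_x)=\frac{1-(1-x)^4}{4}-x(1-x)^{3/2},\qquad \mathbb E(1-\xi_x)^2=1-x+\frac{x^2}{5}.$$

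Consequently

$$\mathbb E\,\xi_x=\frac x2+\frac{3x^2}{80}+O(x^3),\qquad \mathbb E\,\xi_x^2=\frac{11x^2}{40}+O(x^3). \tag{15}$$

*First order.* Put $p=3\beta/(2\kappa)$, and note that $p<3/2$. Let $\tilde g(v)=g(v)-p\int^v g(y)\,dy/y$.

Let $k$ be less than the slope of a chord of $\tilde g$ over some interval $[v_1,v_2]$. The maximum of $\tilde g(v)-kv$ on that interval is attained at a point $v>v_1$. At this point, as $\xi\downarrow0$,

$$g(v(1-\xi))\le g(v)\big[1-(p+k\sqrt\alpha)\xi+o(\xi)\big].$$

Since $2p\kappa=3\beta$, (14) and (15) give $n(\sqrt\alpha\,t)\ge1+2\kappa k\sqrt\alpha\,t+o(t)$. Thus

$$\liminf_{u\to0}\frac{n(u)-1}{u}\ge2\kappa k.$$

Using a minimum instead, the upper limit is at most $2\kappa k$ whenever $k$ exceeds the slope of a chord. So all chords of $\tilde g$ have the same slope $\lambda$. Hence $g'=pg/v+\lambda$, and $g$ and $f$ are smooth.

*Second order.* Put $\eta=vg'/g=p+\lambda\sqrt\alpha$. The differential equation gives $v^2g''/g=p(\eta-1)$, so

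$$\Big(\frac{g(v)}{g(v(1-\xi))}\Big)^4=1+4\eta\xi+\big[10\eta^2-2p(\eta-1)\big]\xi^2+O(\xi^3).$$

We also have $(1+\beta t)^{-1}=1-2px/3$. By (15), the right side of (14) equals

$$1+2(\eta-p)x+\Big[\frac{3\eta}{20}+\frac{11}{40}\big(10\eta^2-2p(\eta-1)\big)-4p\eta+\frac{4p^2}{3}\Big]x^2+O(x^3).$$

Substitute $x=\kappa t-\frac23p\kappa^2t^2+O(t^3)$ and $u=\sqrt\alpha\,t$. This yields

$$n(u)=1+2\kappa\lambda u+\kappa^2u^2\Big[\frac{7p(3-2p)}{30\,\alpha}+\frac{(9-23p)\lambda}{60\sqrt\alpha}+\frac{11\lambda^2}{4}\Big]+O(u^3).$$

The function $n$ does not depend on $v$, whereas $\alpha$ takes a whole interval of values. So the coefficients of $1/\alpha$ and $1/\sqrt\alpha$ vanish. As $p<3/2$, we get $p=0$ and then $\lambda=0$.

Thus $\kappa=1$ and $g$ is constant. The constant is 1 because $\alpha(1)=1$. Hence $\alpha(b)=b$ and $f\equiv c$. ∎

### B.5 The Case $b_1<1$: Extending the Constant Density

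Now $\varphi(\tau)=1-\tau$, $x=t$ and $K^*(1)=c$. Put

$$e(w)=K(w)-cw^2,\qquad e^*(w)=K^*(w)-cw^2.$$

By Lemma B.5, there is a constant $\ell$ with $e^*(w)=\ell(w-1)$ on $[b_1,1]$. Define

$$w(\tau)=a(\tau)\tau,\qquad y(\tau)=a(\tau)(1-\tau)^2.$$

Both functions are continuous. We have $b_1\tau\le w(\tau)\le\tau$, and $y$ decreases strictly from 1 to 0.

Since $\chi_\tau$ has a unique minimizer, $W(0,\tau)=\min\chi_\tau$ is differentiable for $0<\tau<1$, with derivative $K^*(y(\tau))/(1-\tau)^2$. At each $\tau$, this function is touched from above by $\tau'\mapsto\Phi(a(\tau);0,\tau')$. Equate the derivatives and cancel the quadratic parts. Whenever $K$ is differentiable at $w=w(\tau)$, we obtain

$$(1-\tau)\,w\,e'(w)-e(w)+e(\tau w)=\frac{\tau^2}{(1-\tau)^2}\,e^*(y(\tau)). \tag{16}$$

**Lemma B.6.** We have $e(w)=O(w^{7/2})$ as $w\to0$, and $\ell=0$.

**Proof.** Fix $\tau$ with $b=b(\tau)\in I$. Near $b$ we have $Q(b',t)=cb'^2t^3/3$ for small $t$. By (M3), minimizers $a_t$ of $\psi_\tau-P(\cdot,t)$ and $b_t$ of $\chi_\tau-Q(\cdot,t)$ both equal $b+O(t^3)$.

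The monotone function $W(\cdot,\tau)$ is differentiable almost everywhere. At such a point $t$, it is touched from above by both $\psi_\tau(a_t)-P(a_t,\cdot)$ and $\chi_\tau(b_t)-Q(b_t,\cdot)$. Hence $K(a_tt^2)=cb_t^2t^4$. Since $K'(w)=O(w)$, it follows that $e(bt^2)=O(t^7)$ for almost every small $t$, and by continuity for every small $t$.

Suppose $\ell\ne0$. Every small $w$ equals $w(\tau)$ for some $\tau$ with $w\le\tau\le w/b_1$. Since $1-y(\tau)\ge\tau$, the right side of (16) has the sign of $-\ell$ and absolute value at least $|\ell|w^3$. So for almost every small $w$, the derivative $e'(w)$ has that sign and $|e'(w)|\ge|\ell|w^2/2$. Integrating contradicts $e(w)=O(w^{7/2})$. ∎

**Lemma B.7.** The function $e^*$ vanishes on $[0,1]$.

**Proof.** Let $T$ be the supremum of those $\tau\le1$ for which $e^*=0$ on $[y(\tau),1]$. Lemma B.6 gives $T>0$. Suppose $T<1$, and write $\bar a=a(T)$.

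*Step 1: $e=0$ on $[0,w(\tau)]$ for every $\tau\le T$.* For these $\tau$, the right side of (16) is zero. Let $\varepsilon=b_1\min(T,1/2)$, and let $M$ be the supremum of $|e(w)|/w^3$ on $(0,\varepsilon]$. It is finite by Lemma B.6. Each $w\le\varepsilon$ equals $w(\tau)$ for some $\tau\le\min(T,1/2)$. So for almost every such $w$,

$$|e'(w)|\le M\,\frac{1+\tau^3}{1-\tau}\,w^2\le\frac94Mw^2.$$

Integrating gives $M\le\frac34M$, so $M=0$. On the rest of the range of $w(\cdot)$ over $(0,T]$, (16) gives

$$|e'(w)|\le\frac{2}{(1-T)\varepsilon}\max_{[0,w]}|e|$$

almost everywhere. Grönwall's inequality completes the step.

*Step 2: the bluffing terms agree.* For $\tau\le T$, put $N_\tau=\tau(1-\tau)+\tau^3/3=(1-(1-\tau)^3)/3$. By Step 1 and the definition of $T$, the minima of $\psi_\tau$ and $\chi_\tau$ are

$$B(a(\tau))+cN_\tau a(\tau)^2\qquad\text{and}\qquad B^*(a(\tau))+cN_\tau a(\tau)^2.$$

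These are equal, so $B=B^*$ on $[\bar a,\infty)$. The left derivatives of $\psi_T$ and $\chi_T$ at $\bar a$ are nonpositive, which gives

$$B'(\bar a-)\le-2cN_T\bar a,\qquad (B^*)'(\bar a-)\le-2cN_T\bar a. \tag{17}$$

*Step 3: fixed bets extend the range on which $e=0$.* Choose $T'\in(T,1)$ so close to $T$ that $1-T'>(1-T)^2$ and $\sigma(1-\sigma)<N_T$ for all $\sigma\le T'$. For $0<\sigma\le T'$, consider the strictly convex functions

$$H_\sigma(a)=B(a)+c\sigma(1-\sigma)a^2,\qquad H^*_\sigma(a)=B^*(a)+c\sigma(1-\sigma)a^2.$$

By (17), both have their minimizer in $[\bar a,1]$, where they agree. Call the common minimizer $\hat a_\sigma$.

We have $y(T)<\hat a_\sigma(1-\sigma)<1$. So $\Phi^*(\cdot\,;1-\sigma,1-\sigma)$ agrees with $H^*_\sigma$ near $\hat a_\sigma$, and by convexity the two have the same minimum. Now (6) gives

$$\min_a\big[H_\sigma(a)+(1/\sigma-1)\,e(a\sigma)\big]=\min_aH_\sigma(a). \tag{18}$$

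The bracket on the left is the convex function $\Phi(a;\sigma,\sigma)$.

Evaluating it at $\hat a_\sigma$ shows that $e(\hat a_\sigma\sigma)\ge0$. By continuity in $\sigma$, we get $e\ge0$ on $[0,w_1]$, where $w_1=\hat a_{T'}T'\ge\bar aT'$.

On the other hand, (18) gives $e(a\sigma)\le0$ for every minimizer $a$ of the left side. By (M1), these products $a\sigma$ fill an interval with left endpoint 0. This interval reaches $w_1$. Otherwise a minimizer $a$ for $\sigma=T'$ would have $aT'<w_1$ and $e(aT')\ge0$. Then (18) would force $a=\hat a_{T'}$, contradicting $aT'<w_1$. Hence $e=0$ on $[0,w_1]$.

*Step 4: contradiction.* For $T<\tau<T'$, we have $w(\tau)\le\bar a\tau<w_1$. The left side of (16) therefore vanishes, and $e^*(y(\tau))=0$. This contradicts the definition of $T$. So $T=1$. ∎

### B.6 Proof of Theorem 6.1

It remains to show that (b) implies (c) for both deals. If $b_1=1$, both are bluff-rich by Lemma B.2 and $\kappa$-conic by Lemma B.3. If $b_1<1$, then $\kappa=1$ by Lemma B.5, and $\mu^*$ is 1-conic by Lemma B.7. In this case $a_1<1$ as well, so exchanging the deals shows that $\mu$ is 1-conic. ∎
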